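# The Price of Exact Validity in Hidden Markov Models: A Sharp Second-Eigenvalue Bound on the Coverage Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-permutation conformal prediction, with ties broken at random, covers the hidden states of a finite Hidden Markov Model (HMM) with probability exactly $1-\alpha$. We determine how much of this exactness survives when the sets must also become as small as those of an oracle.

Let $T$ be the calibration length and $\rho(P)$ the second largest eigenvalue modulus of the transition matrix $P$. Fix an initial law and a positive observation matrix, and take any predictor whose coverage and size approach the oracle's on positive IID models. We prove that the geometric mean of its absolute coverage error is at least $e^{-o(T)}$ times that of $\rho(P)^T$. Both means are taken under an explicit prior on $P$ that is equivalent to Lebesgue measure.

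The bound is sharp: one predictor attains the oracle size at every positive HMM, with exponential error rate at most $\rho(P)$. This rate can be beaten on an open set of chains, but only by doing worse on another set of positive measure.

## 1. Introduction

This paper asks how far the exactly valid method of Nettasinghe et al. (2023) can be improved. We study the following problem.

**Problem of combining exact coverage with small sets:** An HMM has states $X_t\in\mathcal X=\{1,\dots,n\}$, $n\ge2$, and observations $Y_t\in\{1,\dots,m\}$. Its transition matrix is $P$, its observation matrix is $B$, and $X_1\sim\nu$. Fix a horizon $T_1\ge1$ and a level $\alpha\in(0,1)$, and put $N=T+T_1$ and $\beta=1-\alpha$. A predictor sees $Z_t=(X_t,Y_t)$ for $t\le T$, together with $Y_{T+1:N}$, and returns a set $\mathcal C\subseteq\mathcal X^{T_1}$. Its coverage error and error rate are
$$
\varepsilon_T(P)=\mathbb P\{X_{T+1:N}\in\mathcal C\}-\beta,\qquad R(P)=\limsup_{T\to\infty}|\varepsilon_T(P)|^{1/T}.
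$$
How small can $R$ be if $\mathbb E|\mathcal C|$ must approach the smallest size achievable with known parameters?

**Available solutions and their limitations:** Nettasinghe et al. permute the blocks between visits to the final state–observation pair. Their theorem bounds coverage on both sides, and random tie-breaking makes $\varepsilon_T$ zero. They give no guarantee on size. As Sec. 4 shows, every exact method can exceed the oracle size by a factor $\alpha(n-1)^{T_1}$, up to an arbitrarily small loss, even as $T\to\infty$. Split conformal methods give up exactness, and their known error bounds for Markov data are polynomial in $T$.

**Main contributions:** Call a model *positive* if all entries of $P$ and $B$ are positive.

1. For positive $B$, small sets on a single IID model force an error of order $\rho^{N-1}$, in geometric mean, along an explicit family of chains started at a fixed state. This holds for every $T$ (Theorem 3.3).
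2. For positive $B$ and any fixed $\nu$, a predictor that is asymptotically optimal on positive IID models satisfies $\int\log(R/\rho)\,d\Lambda\ge0$. The prior $\Lambda$ depends only on $n$ and is equivalent to Lebesgue measure. This is the main result (Theorem 3.4).
3. One predictor is asymptotically optimal at all positive HMMs and has $R\le\rho$ everywhere, so the inequality is sharp (Theorem 3.5).
4. The integral cannot be replaced by a local bound, because $R$ can be made arbitrarily small near any prescribed positive chain (Proposition 3.6).

**Motivation:** Basarkar et al. (2026) use the block-permutation method to forecast armed conflict. In their simulations its sets are mostly larger than likelihood-based sets. One would like to know whether a better score or permutation group could always close such a gap, and if not, how much exactness must be given up.

## 2. Preliminaries and Related Work

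### 2.1. Predictors and the Oracle Size

Predictors may be randomized. Let $\varphi=\varphi(Z_{1:N})$ be the conditional probability of coverage given $Z_{1:N}$. Every function $\varphi$ with values in $[0,1]$ defines a predictor: complete the data with a candidate sequence, and include that candidate with probability $\varphi$.

Define the window $W_t=(X_{t-T_1},Z_{t-T_1+1},\dots,Z_t)$. For a law $\mu$ on windows, let $\bar\mu(w)$ be the total mass of the windows that have the same first state and the same observations as $w$. Set
$$
V(\mu,\beta)=\min\{\langle\bar\mu,\psi\rangle:\ 0\le\psi\le1,\ \langle\mu,\psi\rangle=\beta\}.
$$

In a positive model, let $\mu$ be the stationary window law and put $c=\bar\mu/\mu$. Then $1/c(W_N)$ is the posterior probability of the true hidden sequence given the predictor's input. Hence
$$
\mathbb E|\mathcal C|=\mathbb E[\varphi\,c(W_N)].\tag{1}
$$
The *oracle size* is $L=V(\mu,\beta)$. It is attained by thresholding the posterior, as in Sadinle et al. (2019), and equals the integral over $[0,\beta]$ of the quantile function of $c$. In particular, $V$ is continuous at positive $\mu$. By (1), $\varepsilon_T\to0$ implies $\liminf\mathbb E|\mathcal C|\ge L$.

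A predictor is *efficient* at a positive model if $\varepsilon_T\to0$ and $\mathbb E|\mathcal C|\to L$ from every initial state. A model is *IID* if all rows of $P$ equal one vector $p$. With $b=\min_{i,i',j}B_{i'j}/B_{ij}$, Bayes' rule gives
$$
c(W_N)\ge b/p(X_N)\quad\text{in every positive IID model.}\tag{2}
$$

### 2.2. Exact and Approximate Coverage under Markov Dependence

Exact methods rest on symmetry (Vovk et al., 2005; Chernozhukov et al., 2018). The closest work is Nettasinghe et al. (2023), which uses the partial exchangeability of Diaconis and Freedman (1980). Completeness of the transition counts from a fixed initial state is classical (Denny and Wright, 1978; see also Palma, 2006). Proposition 3.2 is a consequence of that fact, and we include a direct proof. Completeness says nothing about nonzero errors, which are our subject.

For split conformal prediction, coverage errors of order $\log T/T$ are known for geometrically ergodic chains after thinning (Zheng and Proutiere, 2024). The same order of coverage loss holds under geometric mixing (Barber and Pananjady, 2025), and Zhai et al. (2026) treat dependence beyond mixing. These papers allow more general processes than we do. The lower bound of Barber and Pananjady concerns the split conformal method, whereas ours concerns all efficient predictors.

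Our construction borrows the telescoping of coverage errors from adaptive conformal inference (Gibbs and Candès, 2021) and the reflected random walk from Lindley (1952). The form of Theorem 3.4 parallels Bode's (1945) sensitivity integral and the theory of superefficiency (Le Cam, 1953).

## 3. Trading Exactness for Size in Hidden Markov Models

We first write the coverage error as a polynomial. We then state the lower bounds and give a predictor that matches them.

### 3.1. The Coverage Error as a Polynomial

Fix $B$ and $\nu$, and put $d=N-1$. The quantity $\phi(x)=\mathbb E[\varphi\mid X_{1:N}=x]-\beta$ lies in $[-1,1]$ and does not depend on $P$. For a complex matrix $A$, define
$$
F_T(A)=\sum_{x\in\mathcal X^N}\nu(x_1)\phi(x)\prod_{t=1}^{d}A_{x_tx_{t+1}}.
$$
This polynomial is homogeneous of degree $d$. Writing $|A|$ for the entrywise modulus, we have
$$
F_T(P)=\varepsilon_T(P),\qquad |F_T(A)|\le\nu|A|^d\mathbf 1.\tag{3}
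$$

**Lemma 3.1.** *If $P$ is stochastic, $v\in\mathbb C^n$ has no zero entry and $D=\operatorname{diag}(v)$, then*
$$
F_T(D^{-1}PD)=\mathbb E_P\!\left[(\varphi-\beta)\frac{v(X_N)}{v(X_1)}\right].
$$

*Proof.* The factors $v(x_{t+1})/v(x_t)$ telescope along each path. ∎

**Proposition 3.2 (exactness forces conditional coverage).** *Fix $T$, $B$ and an initial state. Suppose $\varepsilon_T$ vanishes on a nonempty open set of transition matrices. Then, for every $P$, the coverage conditional on $X_N$ equals $\beta$.*

*Proof.* Being a polynomial, $F_T$ vanishes on all complex matrices with unit row sums. A positive $P$ close to a cyclic permutation matrix has a basis of eigenvectors $v$ with no zero entries and with nonzero eigenvalues $\lambda$. Each matrix $\lambda^{-1}D^{-1}PD$ has unit row sums, so Lemma 3.1 gives $\mathbb E_P[(\varphi-\beta)v(X_N)]=0$. Hence $\mathbb E_P[(\varphi-\beta)\mathbf 1\{X_N=y\}]=0$ for every $y$. These identities are polynomial in $P$, so they extend to all $P$. ∎

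We will use one special case of Lemma 3.1. Take a state $i$, a probability vector $w$ with support $\mathcal X\setminus\{i\}$, and $q\in(0,1)$. Let $P$ be the IID model with $p=(1-q)\mathbf e_i+qw$, and let $v(x)=q-\mathbf 1\{x\ne i\}$. The matrix $M_{i,w,q}=D^{-1}PD$ has row $i$ equal to $(1-q)(\mathbf e_i-w)$, and every other row equal to $-q(\mathbf e_i-w)$. Since $\mathbb E\,v(X_N)=0$ from every initial state,
$$
F_T(M_{i,w,q})=\nu_i\gamma_i-\frac{q}{1-q}\sum_{x\ne i}\nu_x\gamma_x,\qquad
\gamma_x=\mathbb E_x\varphi-\mathbb E_x[\varphi\mid X_N\ne i].\tag{4}
$$
Here $\mathbb E_x$ refers to this IID model started at $x$. A predictor that saves size by omitting rare states has $\gamma_x>0$, and (4) turns that imbalance into a value of $F_T$.

### 3.2. Lower Bounds for Every Predictor

Let $S_q$ be the IID matrix with rows $(1-q,\frac q{n-1},\dots,\frac q{n-1})$. Let $K$ be the stochastic matrix with $K_{11}=1$ and $K_{ij}=\frac1{n-1}$ for $i,j\ge2$. The chain
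$$
P_\lambda=(1-\lambda)S_{1-q}+\lambda K,\qquad 0\le\lambda\le1,\tag{5}
$$
has $\rho(P_\lambda)=\lambda$. Write $\omega_I$ for the arcsine law on an interval $I$.

**Theorem 3.3 (finite-sample bound).** *Let $B$ be positive, $X_1=1$ and $T\ge1$. Suppose a predictor has coverage $\kappa$ and expected size $\sigma$ at $(S_q,B)$. Then, for every $a\in(0,1]$,*
$$
\exp\int\log\frac{|\varepsilon_T(P_\lambda)|}{\rho(P_\lambda)^{N-1}}\;\omega_{[0,a]}(d\lambda)\ \ge\ \kappa-\frac{\sigma}{b(n-1)}.
$$

The proof is in Appendix A. The imbalance in (4) is the leading coefficient of $\lambda\mapsto\varepsilon_T(P_\lambda)$, and the leading coefficient of a polynomial bounds its geometric mean from below.

The main theorem extends this bound from one curve to the whole space of chains.

**Theorem 3.4 (second-eigenvalue bound).** *For each $n\ge2$ there is a probability measure $\Lambda$ on positive $n\times n$ stochastic matrices, equivalent to Lebesgue measure and with $\log\rho\in L^1(\Lambda)$, that has the following property. Fix $T_1$, $\alpha$, an initial law $\nu$ and a positive $B$. Every predictor that is efficient at all positive IID models with observation matrix $B$ satisfies*
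$$
\liminf_{T\to\infty}\frac1T\int\log|\varepsilon_T(P)|\,\Lambda(dP)\ \ge\ \int\log\rho(P)\,\Lambda(dP).\tag{6}
$$
*Consequently $\int\log(R/\rho)\,d\Lambda\ge0$. In particular, either $R=\rho$ almost everywhere, or $R>\rho$ on a set of positive Lebesgue measure.*

The proof is in Appendix B. It studies a limit $u$ of $d^{-1}\log|F_T|$ on complex matrices with zero row sums. Identity (4) bounds $u$ from below only at certain rank-one matrices. Some limits of these are triangular, and there the lower bound meets the upper bound from (3). The maximum principle then determines $u$ on all upper triangular matrices, and these realize every spectrum. Two averaging steps carry this information back to real stochastic matrices, and together they define $\Lambda$.

### 3.3. A Predictor that Attains the Bound

The idea is to make $\varphi-\beta$ the increment of a statistic with short memory. Put
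$$
\ell=\lfloor\sqrt T\rfloor,\quad a=T_1+\lceil\sqrt\ell\,\rceil,\quad \eta=\beta\ell^{-1/8},\quad k=2\ell+a+T_1,\quad h=N-1-k.
$$
Thus $h=T-O(\sqrt T)$. For the finitely many $T$ with $h<0$, use $\varphi\equiv\beta$.

> **Algorithm 1: Plug-in prediction with a finite-memory correction**
>
> **Input:** $Z_{1:T}$, $Y_{T+1:N}$ and $\alpha$.
>
> For each candidate $x\in\mathcal X^{T_1}$, set $X_{T+1:N}=x$ and do the following.
>
> **Step 1.** For each $t\ge \ell+a+T_1$, let $\hat\mu_t$ be the empirical law of $W_{t-a-\ell+1},\dots,W_{t-a}$.
>
> **Step 2.** Choose a minimizer $\hat\psi_t$ for $V(\hat\mu_t,\beta-\eta)$, by a rule that depends only on $\hat\mu_t$. Put $\psi_t=\hat\psi_t(W_t)$.
>
> **Step 3.** With $\Sigma_{t,j}=\sum_{i=0}^{j-1}\psi_{t-i}$, define, for $k\le t\le N$,
> $$G_t=\max_{0\le j\le\ell}\big[\min\{\Sigma_{t,j},\beta\ell\}-\beta j\big].$$
>
> **Step 4.** Include $x$ in $\mathcal C$ with probability $\varphi=\beta+G_N-G_{N-1}$.

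### 3.4. Theoretical Analysis of Algorithm 1

**Theorem 3.5 (attainment).** *Algorithm 1 has $0\le\varphi\le1$ and is efficient at every positive HMM. For every $(P,B,\nu)$ and every $T$ with $h\ge0$,*
$$
|\varepsilon_T(P)|\le\ell\,\|\nu P^{h+1}-\nu P^h\|_{\mathrm{TV}}.\tag{7}
$$
*Hence $R\le\rho$ everywhere. For each positive $B$ and each $\nu$, equality holds in (6) and $R=\rho$ almost everywhere.*

The proof is in Appendix C. The error in (7) vanishes when the chain starts in its stationary law. This is consistent with Theorem 3.4, where $\nu$ stays fixed as $P$ varies.

**Proposition 3.6 (local improvement).** *For every positive $P_0$ and every $\delta>0$, some predictor is efficient at all positive HMMs and has $R\le\delta$ on a neighborhood of $P_0$, for all $B$ and $\nu$.*

The proof is in Appendix D. Thus no bound of the form $R\ge\rho$ can hold pointwise, or even for the worst case over small neighborhoods. When $\delta<\rho(P_0)$ and $B$ is positive, Theorem 3.4 shows that this predictor must be worse than Algorithm 1 on a set of positive measure.

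## 4. Examples

Call a predictor *exact* if it satisfies the hypothesis of Proposition 3.2 for every $T$. The method of Nettasinghe et al. is exact when it uses all block permutations, leaves the final pair in place and breaks ties at random. Its sets can only grow without random tie-breaking, so the first two examples apply to both versions.

**Rare states.** In a positive IID model, Proposition 3.2, (1) and (2) give $\mathbb E|\mathcal C|\ge b\beta n$ for every exact predictor and every $T$. The oracle size tends to $\beta$ as $p$ tends to a point mass.

**Long horizons.** Take $m=1$ and the chain (5) with $q=\beta$. Its stationary law gives mass $\alpha$ to $\{2,\dots,n\}$. A path from $X_T$ that ends in this set either stays inside it or enters it from state 1. Its conditional probability is therefore at most $\max\{(n-1)^{-T_1},1-\lambda\}$. For $\lambda<1$ close to 1, every exact predictor thus has
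$$
\liminf_{T\to\infty}\mathbb E|\mathcal C|\ge\alpha\beta(n-1)^{T_1}.
$$
Meanwhile $L\to\beta$ as $\lambda\to1$. Indeed, the all-ones window has mass tending to $\beta$ and cost $c$ tending to 1. The vanishing remainder can be covered by windows inside $\{2,\dots,n\}$, whose cost stays bounded.

**Finite samples.** Take $m=1$ and $n=101$. Suppose a predictor has coverage $0.9$ and expected size at most $10$ at some $S_q$. By Theorem 3.3, the geometric mean of $|\varepsilon_T(P_\lambda)|/\lambda^{N-1}$ is at least $0.8$.

## 5. Discussion and Conclusion

No change of score or permutation group can make an exact method efficient at all positive HMMs. Once efficiency is required, the error rate $\rho(P)$ is attainable and is optimal in geometric mean under $\Lambda$. It cannot be improved on a set of positive measure without a loss elsewhere.

These results concern two-sided marginal coverage, finite alphabets and a fixed horizon. They do not rule out efficient predictors with coverage at least $1-\alpha$. For such predictors, (6) bounds the overcoverage from below. Algorithm 1 may undercover by the amount in (7), and we do not know whether the rate $\rho$ is attainable with no undercoverage at all.

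## Appendix A. Proof of Theorem 3.3 (Finite-Sample Bound)

For a compact interval $I$ of positive length and any $\zeta\in\mathbb C$,
$$
\int\log|z-\zeta|\,\omega_I(dz)\ge\log(|I|/4),
$$
with equality when $\zeta\in I$. This is the equilibrium potential of an interval (Ransford, 1995).

Let $f$ be a polynomial of degree at most $d$, with coefficient $f_d$ at $z^d$. If $0\in I$, factoring $f$ gives
$$
\int\log\frac{|f(z)|}{|z|^d}\,\omega_I(dz)\ge\log|f_d|.\tag{8}
$$
The case $f_d=0$ is trivial.

Take $w$ uniform on $\{2,\dots,n\}$. Comparing rows shows that $K-S_{1-q}=M_{1,w,q}$. Hence $\varepsilon_T(P_\lambda)=F_T(S_{1-q}+\lambda M_{1,w,q})$. By homogeneity and (4), its coefficient at $\lambda^d$ is
$$
F_T(M_{1,w,q})=\kappa-\mathbb E[\varphi\mid X_N\ne1],
$$
where the expectation is under $S_q$. By (1) and (2), $\sigma\ge b(n-1)\,\mathbb E[\varphi\mid X_N\ne1]$. Now apply (8) with $I=[0,a]$. ∎

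## Appendix B. Proof of Theorem 3.4 (Second-Eigenvalue Bound)

Let $\mathcal M$ be the space of complex $n\times n$ matrices with zero row sums, and $\mathcal M_{\mathbb R}$ its real part. Write $r(M)$ for the spectral radius and $\|M\|$ for the maximum absolute row sum.

We use the sub-mean inequality and the maximum principle for plurisubharmonic (psh) functions, together with two standard facts.

**(P1)** Consider psh functions on $\mathbb C^j$ that are locally uniformly bounded above. Either they tend to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$, and almost everywhere, to a psh function $u\not\equiv-\infty$. Along that subsequence, the pointwise upper limit is at most $u$ everywhere (Hörmander, 1990, Sec. 4.1, in particular Theorem 4.1.9).

**(P2)** If $u\not\equiv-\infty$ is psh on $\mathbb C^j$, then its mean over the torus $\{|\zeta_l|=e^{y_l}\text{ for all }l\}$ is a finite convex function of $y$.

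Convex functions that converge in $L^1_{\rm loc}$ converge pointwise. So (P2) implies that $L^1_{\rm loc}$ convergence of psh functions gives convergence of their means over the unit torus.

### Step 1: Construction of the prior

Choose a real basis whose first vector is $\mathbf 1$. Let $\mathcal G$ be the group of complex matrices with determinant one that fix $\mathbf 1$. Conjugation by $\mathcal G$ preserves $\mathcal M$.

In the chosen basis, Gaussian elimination writes each element of $\mathcal G$ as a product of boundedly many factors $I+tE_{ij}$, with $i\ne j$ and $j\ge2$. Real elements need only real parameters. Allowing zero parameters, we obtain one fixed product
$$
g(t)=\prod_l(I+t_lE_{i_lj_l})
$$
that maps complex vectors $t$ onto $\mathcal G$, and real vectors onto its real elements. Repeat each factor twice in succession, with separate parameters. Every complex number is a sum of two nonreal numbers, so each element of $\mathcal G$ now equals $g(\tau)$ for some $\tau$ with no real coordinate.

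For $0\le j\le(n-1)/2$ and $s\in\mathbb C^{n-1}$, let $C_j(s)$ be block diagonal in the same basis, with blocks
$$
0,\qquad\begin{pmatrix}s_{2l-1}&s_{2l}\\-s_{2l}&s_{2l-1}\end{pmatrix}\ (1\le l\le j),\qquad s_{2j+1},\dots,s_{n-1}.
$$
Put $\Phi_j(s,t)=g(t)C_j(s)g(t)^{-1}\in\mathcal M$. This is a polynomial map of degree at most two in each variable.

Let $\mathcal O_j\subset\mathcal M_{\mathbb R}$ be the nonempty open set of matrices with distinct eigenvalues, exactly $2j$ of them nonreal. By the real normal form, the real image of $\Phi_j$ contains $\mathcal O_j$. To normalize the determinant, rescale the basis of one block other than the first, and change the sign of one of its vectors if necessary.

By Sard's theorem, some maximal minor of the Jacobian of $\Phi_j$ is then a nonzero polynomial. Hence $\Phi_j$ is a submersion almost everywhere, and
$$
\text{preimages of null sets under }\Phi_j\text{ are null, over both }\mathbb R\text{ and }\mathbb C.\tag{9}
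$$
Conversely, almost every point of $\mathcal O_j$ is a regular value. So every subset of $\mathcal O_j$ of positive measure has a real preimage of positive measure.

For fixed $j$, the matrices $C_j(s)$ share an eigenbasis $\mathbf 1,f_1,\dots,f_{n-1}$. After rescaling $f_1$, there is $g_j\in\mathcal G$ that sends each $f_l$ to the standard basis vector $\mathbf e_l$. Write $g_j=g(\tau^j)$, where $\tau^j$ has no real coordinate. Then $\mathbf e_1,\dots,\mathbf e_{n-1}$ are eigenvectors of $\Phi_j(s,\tau^j)$, so
$$
\Phi_j(s,\tau^j)\text{ is upper triangular in the standard basis, for every }s.\tag{10}
$$

Let $J=\mathbf 1\mathbf 1^\top/n$. Define $\Lambda$ as the law of the matrix $P$ drawn as follows.

1. Draw $j$ uniformly.
2. Draw independent Cauchy variables: each $s_l$ standard, and each $t_l$ with location $\operatorname{Re}\tau^j_l$ and scale $|\operatorname{Im}\tau^j_l|$. Put $\mathsf M=\Phi_j(s,t)$.
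3. Draw $z$ from the arcsine law on $I_{\mathsf M}=\{z\in\mathbb R:J+z\mathsf M\ge0\text{ entrywise}\}$. Put $P=J+z\mathsf M$.

The sets $\mathcal O_j$ cover almost all of $\mathcal M_{\mathbb R}$, so the law of $\mathsf M$ is equivalent to Lebesgue measure. Because $\mathsf M\neq0$ has zero row sums, $I_{\mathsf M}$ is a compact interval with $0$ in its interior and with length comparable to $1/\|\mathsf M\|$. Polar coordinates around $J$ show that $\Lambda$ is equivalent to Lebesgue measure.

The matrix $J$ acts as zero on the quotient $\mathbb C^n/\mathbb C\mathbf 1$. Therefore
$$
\rho(J+z\mathsf M)=|z|\,r(\mathsf M).\tag{11}
$$
We have $|s_1|\le r(\mathsf M)\le\|\mathsf M\|$, and $\|\mathsf M\|$ grows at most polynomially in the Cauchy variables. So $\log r(\mathsf M)$ and $\log\|\mathsf M\|$ are integrable. Since $\log\rho\le0$ and
$$
\int\log\rho\,d\Lambda=\mathbb E\log\big(r(\mathsf M)\,|I_{\mathsf M}|/4\big)>-\infty,
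$$
we get $\log\rho\in L^1(\Lambda)$.

### Step 2: Efficient predictors omit rare states

Fix $i$ and $w$, and consider the IID model in (4). Let $\mathcal E$ be the event $X_{T+1}=\dots=X_N=i$. For small $q$, its probability exceeds $\beta$. Since $B$ is positive, its posterior probability is also at least $2/3$ for all observations. Hence $c\le3/2$ on $\mathcal E$, and $c\ge3$ off $\mathcal E$.

Let $c_*\le3/2$ be the $\beta$-quantile of $c$, so that $L=c_*\beta-\mathbb E(c_*-c)_+$. For $T\ge2$, the window $W_N$ has its stationary law from every initial state $x$. By (1),
$$
\mathbb E_x|\mathcal C|=c_*\mathbb E_x\varphi+\mathbb E_x[\varphi(c-c_*)]
\ge L+c_*(\mathbb E_x\varphi-\beta)+\tfrac32\,\mathbb E_x[\varphi\mathbf 1_{\mathcal E^c}].
$$
Efficiency forces $\mathbb E_x[\varphi\mathbf 1_{\mathcal E^c}]\to0$, and so $\gamma_x\to\beta$. By (4), for all sufficiently small $q>0$,
$$
F_T(M_{i,w,q})\longrightarrow\beta\,\frac{\nu_i-q}{1-q}\ne0.\tag{12}
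$$

### Step 3: The limit on triangular matrices

The functions $u_T=d^{-1}\log|F_T|$ are psh on $\mathcal M$, and $u_T(M)\le\log\|M\|$ by (3). Steps 3 and 4 prove that
$$
\liminf_{T\to\infty}\mathbb E\,u_T(\mathsf M)\ge\mathbb E\log r(\mathsf M).\tag{13}
$$

Pass to a subsequence along which this lower limit is a limit. By (12) and (P1), a further subsequence converges in $L^1_{\rm loc}$ and almost everywhere to a psh function $u$. It has three properties.

- **Homogeneity.** For $z\ne0$, we have $u(zM)=u(M)+\log|z|$. Indeed, both sides are psh in $M$ and agree almost everywhere.
- **Upper bound.** We have $u(M)\le\log r(|M|)$. This holds almost everywhere by (3) and the spectral radius formula. It extends to every $M$ by the sub-mean inequality and the continuity of $r(|M|)$.
- **Lower bound.** For small $q$, we have $u(M_{i,w,q})\ge0$, by (12) and (P1).

Fix $i<n$. Let $M^{(i)}$ have row $i$ equal to $\mathbf e_i-\mathbf e_n$ and all other rows zero. Let $q\to0$ and then $w\to\mathbf e_n$. Upper semicontinuity gives $u(M^{(i)})\ge0$.

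Let $\mathcal U\subset\mathcal M$ be the linear space of upper triangular matrices. On this space $r(|M|)=r(M)=\max_l|M_{ll}|$. Consider
$$
\Omega_i=\{M\in\mathcal U:\ |M_{ii}|>|M_{ll}|\text{ for all }l\ne i\}.
$$
This set is open in $\mathcal U$. It is connected, because it consists of the nonzero complex multiples of its convex slice $\{M_{ii}=1\}$.

On $\Omega_i$ the function $u-\log|M_{ii}|$ is psh and nonpositive, and it vanishes at $M^{(i)}$. By the maximum principle it vanishes identically.

Every $M\in\mathcal U$ has $M_{nn}=0$. If $r(M)>0$, then $|M_{ii}|=r(M)$ for some $i<n$, and multiplying row $i$ by $1+\epsilon$ moves $M$ into $\Omega_i$. Upper semicontinuity and the upper bound now give
$$
u(M)=\log r(M)\qquad\text{for all }M\in\mathcal U.\tag{14}
$$
When $r(M)=0$, this follows from the upper bound alone.

### Step 4: Return to real matrices

Fix $j$. Write $\xi=(s,t)$ and $\xi^0=(\mathrm i,\dots,\mathrm i,\tau^j)$, where $\mathrm i=\sqrt{-1}$. The Möbius map
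$$
\xi_l(\zeta_l)=\frac{\xi^0_l-\overline{\xi^0_l}\,\zeta_l}{1-\zeta_l}
$$
sends $0$ to $\xi^0_l$. It sends the uniform law on the unit circle to the Cauchy law used for $\xi_l$ in Step 1.

Put $\chi(\zeta)=\prod_l(1-\zeta_l)^2$. The degree bound on $\Phi_j$ shows that
$$
\Psi(\zeta)=\chi(\zeta)\,\Phi_j(\xi(\zeta))
$$
is a polynomial map into $\mathcal M$. Each $\log|1-\zeta_l|$ has mean zero on the unit circle. By homogeneity, $\mathbb E[u_T(\mathsf M)\mid j]$ is therefore the mean of $u_T\circ\Psi$ over the unit torus.

The functions $u_T\circ\Psi$ are psh and locally uniformly bounded above. By (9) and homogeneity, they converge almost everywhere to $u\circ\Psi$, which is finite almost everywhere. Applying (P1) to every subsequence shows that they converge in $L^1_{\rm loc}$. Their torus means then converge by (P2).

Apply the sub-mean inequality to $u\circ\Psi$ in the coordinates corresponding to $t$, and keep the other coordinates on the unit circle. Using (10) and (14), we obtain
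$$
\lim_T\mathbb E[u_T(\mathsf M)\mid j]\ \ge\ \mathbb E\,u\big(\Phi_j(s,\tau^j)\big)=\mathbb E\log r(C_j(s))=\mathbb E[\log r(\mathsf M)\mid j].
$$
Averaging over $j$ proves (13).

### Step 5: Return to stochastic matrices

The coefficient of $z^d$ in $F_T(J+z\mathsf M)$ is $F_T(\mathsf M)$. By (8) and (11),
$$
\mathbb E\Big[\tfrac1d\log|\varepsilon_T(P)|-\log\rho(P)\,\Big|\,\mathsf M\Big]\ge u_T(\mathsf M)-\log r(\mathsf M).
$$
Take expectations, and use (13) and $d/T\to1$. This proves (6).

Since $\log|\varepsilon_T|\le0$, the reverse Fatou lemma gives
$$
\int\log R\,d\Lambda\ \ge\ \limsup_{T\to\infty}\frac1T\int\log|\varepsilon_T|\,d\Lambda\ \ge\ \int\log\rho\,d\Lambda.\tag{15}
$$
The last assertion of the theorem follows because $\Lambda$ is equivalent to Lebesgue measure. ∎

## Appendix C. Proof of Theorem 3.5 (Attainment)

**Range.** Put $A_{t,j}=\min\{\Sigma_{t,j},\beta\ell\}-\beta j$. Since $A_{t,0}=0\ge A_{t,\ell}$, the maximum $G_t$ is nonnegative and is attained at some $j<\ell$. For $0\le j<\ell$ we have $\Sigma_{t,j+1}=\Sigma_{t-1,j}+\psi_t$, and so
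$$
-\beta\le A_{t,j+1}-A_{t-1,j}\le\psi_t-\beta.
$$
The right inequality is an equality if $\Sigma_{t,\ell}\le\beta\ell$. Taking maxima over $j$ gives
$$
-\beta\le G_t-G_{t-1}\le\alpha,\qquad\text{and}\qquad\varphi\ge\psi_N\ \text{ on }\{\Sigma_{N,\ell}\le\beta\ell\}.\tag{16}
$$
In particular $0\le\varphi\le1$.

**Coverage.** The statistic $G_t$ lies in $[0,\ell]$ and is the same function of $Z_{t-k+1:t}$ for every $t$. With $H(x)=\mathbb E[G_k\mid X_1=x]$, the Markov property gives
$$
\mathbb E[G_{k+j+1}-G_{k+j}]=\nu(P-I)P^jH,\qquad0\le j\le h.\tag{17}
$$
The case $j=h$ yields (7).

Let $\bar P$ denote the action of $P$ on row vectors with zero sum. Its spectral radius is $\rho(P)$, and $\nu(P-I)$ has zero sum. Since $h/T\to1$, we get $R\le\rho$.

**Efficiency.** Fix a positive model and an initial law. The constants below may depend on the model. Let $\mathcal F_t$ be generated by $Z_{1:t}$.

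The windows form a finite irreducible aperiodic chain, so their covariances are summable. Hence $\mathbb E\|\hat\mu_t-\mu\|_1=O(\ell^{-1/2})$, uniformly in $t$. By geometric mixing, the law of $W_t$ given $\mathcal F_{t-a}$ is within $O(\ell^{-1/2})$ of $\mu$ in total variation. The function $\hat\psi_t$ is $\mathcal F_{t-a}$-measurable and satisfies $\langle\hat\mu_t,\hat\psi_t\rangle=\beta-\eta$. Therefore
$$
\mathbb E\big|\mathbb E[\psi_t\mid\mathcal F_{t-a}]-(\beta-\eta)\big|=O(\ell^{-1/2}).
$$

The variables $\psi_t-\mathbb E[\psi_t\mid\mathcal F_{t-a}]$ are bounded by 1, and they are orthogonal at lags of $a$ or more. A sum of $\ell$ consecutive ones has second moment at most $2a\ell$. Thus
$$
\mathbb E|\Sigma_{N,\ell}-(\beta-\eta)\ell|=O(\ell^{3/4}),\qquad
\mathbb P\{\Sigma_{N,\ell}>\beta\ell\}=O(\ell^{-1/8}).
$$
Both $\mathbb E\varphi$ and $\mathbb E\psi_N$ tend to $\beta$. By (16),
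$$
\mathbb E|\varphi-\psi_N|=\mathbb E(\varphi-\psi_N)+2\,\mathbb E(\psi_N-\varphi)_+\longrightarrow0.
$$
The cost $c$ is bounded, and $V$ is bounded and continuous at $(\mu,\beta)$. So (1) gives
$$
\mathbb E|\mathcal C|=\mathbb E\langle\bar\mu,\hat\psi_N\rangle+o(1)=\mathbb E\,V(\hat\mu_N,\beta-\eta)+o(1)\longrightarrow L.
$$

Theorem 3.4 now applies. Combining (6) and (15) with $R\le\rho$ gives equality in (6), and $R=\rho$ almost everywhere. ∎

## Appendix D. Proof of Proposition 3.6 (Local Improvement)

Keep the notation of Appendix C. Let $f$ be the characteristic polynomial of $\bar P_0$, and fix $r_0$ with $\rho(P_0)<r_0<1$. For $0<\theta<1/(n-1)$, put $e=\lfloor\theta h\rfloor$. Let $Q(x)=\sum_jQ_jx^j$ be the remainder of $x^h$ on division by $f(x)^e$. It is real and has degree less than $h$.

By Hermite's interpolation formula,
$$
\frac{f(x)^e}{2\pi\mathrm i}\oint_{|\zeta|=r_0}\frac{\zeta^h\,d\zeta}{f(\zeta)^e(\zeta-x)}=
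\begin{cases}x^h-Q(x),&|x|<r_0,\\-Q(x),&|x|>r_0.\end{cases}\tag{18}
$$
On $|x|=1$ this gives $|Q(x)|=O(r_0^hC_1^e)$, where $C_1$ depends only on $f$ and $r_0$. Choose $\theta$ so small that $r_0C_1^\theta<1$. Cauchy's estimate then gives $\|Q\|_1=\sum_j|Q_j|\to0$.

Put $\Delta_j=G_{k+j+1}-G_{k+j}$ and $\kappa_T=\|Q\|_1/\min\{\alpha,\beta\}$. Define
$$
\varphi'=\beta+\frac{\Delta_h-\sum_jQ_j\Delta_j}{1+\kappa_T}.
$$
By (16), the numerator lies in $(1+\kappa_T)[-\beta,\alpha]$, so $\varphi'$ defines a predictor. Also $\varphi'-\varphi\to0$ uniformly, so this predictor is efficient at every positive HMM.

By (17), its coverage error is
$$
\frac{\nu(P-I)\big(P^h-Q(P)\big)H}{1+\kappa_T}.
$$
For $P$ near $P_0$, the spectrum of $\bar P$ lies in $\{|x|<r_0\}$. Applying (18) to $\bar P$, through its resolvent, gives
$$
\|\bar P^h-Q(\bar P)\|=O\big((C_2\|f(\bar P)\|)^e\big),\qquad C_2=\max_{|\zeta|=r_0}|f(\zeta)|^{-1}.
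$$
Hence $R(P)\le(C_2\|f(\bar P)\|)^\theta$. By the Cayley–Hamilton theorem $f(\bar P_0)=0$, so this bound is at most $\delta$ on a neighborhood of $P_0$. ∎
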